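# Linearly constrained smooth convex optimization in current matrix multiplication time plus quadratic work per gradient

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a first-order interior-point method for minimizing a convex function with $L$-Lipschitz gradient on $\mathbb R^n$ over a polyhedron $\{x\mid Ax=b,\ x\ge0\}$. The method is given $L$, a strictly feasible point, and a bound $R$ on the distance from that point to the solution set. It finds a feasible $\epsilon$-optimal point with $O(R\sqrt{L/\epsilon}+M)$ gradients and $O(n^2R\sqrt{L/\epsilon}+n^{2.38}M)$ further operations in exact real arithmetic, where $M$ is logarithmic in $1/\epsilon$ and in the starting data. Thus the costs of the accelerated gradient method and of dense linear programming add, whereas in accelerated gradient projection they multiply. When the orthant is replaced by a set with a $\nu$-self-concordant barrier, a second implementation has the same gradient bound and needs only $O(\sqrt\nu M)$ barrier evaluations and matrix factorizations. Under quadratic growth with a known constant, the method converges linearly. Neither nondegeneracy nor strict complementarity is assumed.

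**Keywords** Linearly constrained optimization · Interior-point method · Affine scaling · Accelerated gradient method · Complexity · Linear convergence

**Mathematics Subject Classification** 65K05 · 68Q25 · 90C20 · 90C25 · 90C51

## 1 Introduction

We study the problem

$$\min_{x\in\Lambda} f(x),\qquad \Lambda=\{x\in\mathcal C\mid Ax=b\}, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m<n$, $n\ge2$, and $f:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient in the Euclidean norm $\|\cdot\|$. The set $\mathcal C$ is closed and convex with nonempty interior, and it has a $\nu$-self-concordant barrier $B$, $\nu\ge1$, with positive definite Hessian. Our main interest is the *polyhedral case*

$$\mathcal C=\mathbb R^n_+,\qquad B(x)=-\sum_j\ln x_j,\qquad \nu=n.$$

We assume that the solution set $\Lambda^*$ is nonempty and denote the optimal value by $f^*$. We are given $L$, a point $x^{\rm in}\in\Lambda^\circ=\Lambda\cap\operatorname{int}\mathcal C$, and a positive number $R\ge\operatorname{dist}(x^{\rm in},\Lambda^*)$. We write $X=\operatorname{Diag}(x)$, and $\mathbf 1$ is the vector of ones. For $H\succ0$, let $\|d\|_H=(d^\top Hd)^{1/2}$ and $\|v\|_H^*=\|v\|_{H^{-1}}$. Operation counts refer to exact real arithmetic with comparisons and square roots.

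A first-order interior-point method uses no Hessian of $f$ and handles the constraints through scaled least-squares problems. In the polyhedral case, Tseng, Bomze and Schachinger [20] studied line search along

$$d=-\big[D-DA^\top(ADA^\top)^{-1}AD\big]\nabla f(x),\qquad D=X^{2\gamma}. \tag{2}$$

(They maximize, so their sign is opposite.) This family contains affine scaling at $\gamma=1$ and the replicator direction at $\gamma=\frac12$. For quadratic $f$ they obtained the rate $O(k^{-1/\max\{\gamma,2\gamma-1\}})$, and they suggested that sublinear convergence might be the cost of such simple iterations. Later methods of this kind also have sublinear guarantees. Examples are Hessian barrier algorithms [3] and mirror descent with a logarithmic barrier, whose $O(\log k/k)$ rate is tight [6].

How fast can a method built from these operations be? Put

$$G=R\sqrt{L/\epsilon},\qquad M=\log_2\Big(2+\frac{R\|\nabla B(x^{\rm in})\|}{\nu}\Big)+\log_2\Big(2+\frac{R\|\nabla f(x^{\rm in})\|+LR^2}{\epsilon}\Big). \tag{3}$$

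Without constraints, order $G$ gradients suffice for accuracy $\epsilon$, and in high dimension they are necessary [17, Sects. 2.1, 2.2]. For linear $f$, path following halves the error with $O(\sqrt\nu)$ factorizations [17, 18]. Dense linear programs can be solved with $O(n^{2.38})$ operations times a logarithmic factor [4, 5].

The usual way to combine these results is to run the accelerated method and compute each projection onto $\Lambda$ approximately [19] by an interior-point method [14]. The two costs then multiply. Conditional gradient sliding [11] replaces the projections by order $G^2$ linear programs, with $R$ the diameter of $\Lambda$. For online problems, Gatmiry and Mhammedi [8] reuse barrier Hessians, but still need about $\sqrt{\nu T}$ of them in $T$ rounds.

We show that the two costs can be added. In the polyhedral case, with logarithmic factors omitted, the comparison is as follows. The last two columns refer to different implementations.

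| Method | Gradients | Factorizations | Arithmetic besides gradients |
|---|---|---|---|
| Accelerated gradient projection | $G$ | $\sqrt n\,G$ | $n^{2.38}G$ |
| Cutting planes [10] | $n$ | – | $n^3$ |
| Theorems 1 and 2 | $G$ | $\sqrt n$ | $n^{2.38}+n^2G$ |

To our knowledge, the bounds in the last two entries of the last row are new. They involve no condition number of $A$ and no bound on the multipliers. For $G\le n^{0.38}$, the arithmetic bound is the one quoted above for a single linear program. Theorem 3 gives linear convergence under quadratic growth with a known constant. Such a constant exists for every solvable convex quadratic program, however degenerate. Unlike [20], we assume convexity throughout.

An accelerated method maintains a rapidly moving sequence $z^k$ and a running average $x^k$. Interior versions keep $z^k$ feasible [2]. We let $z^k$ leave $\mathcal C$ and apply the barrier to $x^k$ only, through the increments of an approximate barrier gradient. These increments dissipate energy. As a result, the path that halves the error has length $O(\sqrt\nu)$ in the barrier metric, however many gradients are used along it. The cost of maintaining the matrices depends only on this length.

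Several ingredients come from earlier work. The estimate for the smooth part is the standard one for accelerated methods [2, 17], and Hessian-driven damping goes back to [1]. The Lyapunov term $\nabla B(x)^\top(x-u)$ and a form of the identity (19) below are used in [6] for nonaccelerated mirror descent. Our inner homotopy resembles that of [7], but its length is charged to the barrier part of the subproblem alone. In Sect. 5 we use batched matrix updates as in [4, 5], with the dyadic schedule of [15].

## 2 Properties of the barrier and the search direction

We use three standard facts [17, Sects. 4.1, 4.2]. Let $x\in\operatorname{int}\mathcal C$, $H=\nabla^2B(x)$ and $0\le s<1$. Then

$$\|h\|_H\le s\ \Longrightarrow\ x+h\in\operatorname{int}\mathcal C,\quad (1-s)^2H\preceq\nabla^2B(x+h)\preceq(1-s)^{-2}H, \tag{4}$$

$$\|\nabla B(x)\|^*_H\le\sqrt\nu,\qquad \nabla B(x)^\top(u-x)\le\nu\quad\forall u\in\mathcal C, \tag{5}$$

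$$\|w-\nabla B(x)\|_H^*\le s\ \Longrightarrow\ w=\nabla B(x')\ \text{ for some } x' \text{ with }\ \|x'-x\|_H\le\frac{s}{1-s}. \tag{6}$$

The method carries a vector $w$ in place of $\nabla B(x)$. Define

$$\Gamma(x,w;u)=2\nu+w^\top(x-u).$$

We call $w$ *admissible* at $x$ if

$$\Gamma(x,w;u)\ge\tfrac12\,\Gamma(x,\nabla B(x);u)\quad\forall u\in\mathcal C. \tag{7}$$

By (5), both sides of (7) are then positive.

**Lemma 1** *The vector $w$ is admissible at $x\in\operatorname{int}\mathcal C$ if either*

(a) *$\|w-\nabla B(x)\|^*_{\nabla^2B(x)}\le\frac18$, or*

(b) *we are in the polyhedral case and $\|Xw+\mathbf 1\|_\infty\le\frac12$.*

*Proof* Put $w'=2w-\nabla B(x)$. Condition (7) says that $w'^\top(u-x)\le2\nu$ for all $u\in\mathcal C$. In case (a), apply (6) to $w'$ with $s=\frac14$. Then (5) gives

$$w'^\top(u-x)=\nabla B(x')^\top(u-x')+w'^\top(x'-x)\le\nu+\tfrac13\big(\sqrt\nu+\tfrac14\big)\le2\nu.$$

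In case (b), $Xw'+\mathbf 1=2(Xw+\mathbf 1)$, so $-2\le x_jw_j'\le0$ for all $j$. Hence $w'^\top u\le0$ and $-w'^\top x\le2n$. □

For $\tau>0$ and $H\succ0$, let

$$P(H)=D-DA^\top(ADA^\top)^{-1}AD,\qquad D=(\tau I+H)^{-1}. \tag{8}$$

When $H=X^{-2}$, this is the matrix in (2) with $x_j^{2\gamma}$ replaced by $x_j^2/(1+\tau x_j^2)$. We write $v\equiv v'$ if $v-v'$ lies in the range of $A^\top$.

**Lemma 2** *The vector $d=P(H)v$ satisfies $Ad=0$, $(\tau I+H)d\equiv v$, and*

$$\|d\|_H\le\min\{\|v\|_H^*,\ \|v\|/\sqrt\tau\}.$$

*Proof* The first two claims follow from (8). They give $\tau\|d\|^2+\|d\|_H^2=v^\top d$. Hence $\|d\|_H^2\le\|v\|_H^*\|d\|_H$. Also $\|d\|\le\|v\|/\tau$, so $\|d\|_H^2\le\|v\|^2/\tau$. □

## 3 Stepsize and scaling rules

Throughout, $r=10^{-3}$. A *move with target $v$* updates a pair $(x,w)$ as follows. Set $\beta=1$, and repeat the following *step*, indexed by $i$, until $\beta=0$.

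1. Obtain a matrix $H_i\succ0$ and a correction $c^i\in\mathbb R^n$ from a scaling rule. Put $P_i=P(H_i)$.
2. Let $\alpha_i$ be the largest $\alpha\in\{\beta,\beta/2,\beta/4,\dots\}$ with $\alpha\|P_iv\|_{H_i}\le r$.
3. Set

$$d^i=P_i(\alpha_iv-c^i),\qquad x\leftarrow x+d^i,\qquad w\leftarrow w+H_id^i+c^i,\qquad \beta\leftarrow\beta-\alpha_i. \tag{9}$$

A *run* is a finite sequence of moves with a common $\tau$, starting from $x\in\Lambda^\circ$ and $w=\nabla B(x)$. Its steps are numbered $i=1,2,\dots$ consecutively across moves. The *length* of step $i$ is $\delta_i=\|d^i\|_{H_i}$, and we put $\delta_0=0$. The length of a set of steps is the sum of their lengths.

A scaling rule is *valid* if, throughout every run, $x$ stays in $\Lambda^\circ$, $w$ is admissible at $x$, and

$$\|c^i\|^*_{H_i}\le\delta_{i-1}/9. \tag{10}$$

Condition (10) and Lemma 2 give $\delta_i\le r+\delta_{i-1}/9$. By induction, therefore,

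$$\delta_i\le9r/8,\qquad\|c^i\|_{H_i}^*\le r/8$$

for as long as (10) holds.

The next lemma bounds the length of a move in terms of its endpoints. The bound does not involve $\tau$ or $v$.

**Lemma 3** *Assume (10). Let move $k=0,1,\dots$ of a run start at $(x^k,w^k)$ and have target $v^k$ and length $\ell_k$. Put $\lambda_k=\delta^2/18$, where $\delta$ is the length of the last step before move $k$, so that $\lambda_0=0$.*

(a) *Each move terminates. A run of $N$ moves with length $\ell$ has at most $N+8\ell/(3r)$ steps.*

(b) *We have $Ax^{k+1}=b$ and*

$$\tau(x^{k+1}-x^k)+w^{k+1}-w^k\equiv v^k. \tag{11}$$

(c) *The number $S_k=(w^{k+1}-w^k)^\top(x^{k+1}-x^k)$ satisfies*

$$S_k\ge\tfrac12\ell_k^2+2\lambda_{k+1}-\lambda_k. \tag{12}$$

*Proof* (a) If step $i$ does not end its move, then $\alpha_i\|P_iv^k\|_{H_i}>r/2$. By Lemma 2, $\alpha_i>r\sqrt\tau/(2\|v^k\|)$, so the move terminates. Such a step also has $\delta_i\ge r/2-r/8=3r/8$, which gives the count.

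(b) Put $\Delta w^i=H_id^i+c^i$. Lemma 2 gives $Ad^i=0$ and $\tau d^i+\Delta w^i\equiv\alpha_iv^k$. Sum over the move and use $\sum_i\alpha_i=1$.

(c) Put $d=x^{k+1}-x^k=\sum_id^i$. The Cauchy–Schwarz inequality gives $\|d\|^2\le\sum_i\|d^i\|^2/\alpha_i$. Hence, by the relations in (b),

$$\sum_i\frac{(\Delta w^i)^\top d^i}{\alpha_i}=(v^k)^\top d-\tau\sum_i\frac{\|d^i\|^2}{\alpha_i}\le(v^k)^\top d-\tau\|d\|^2=S_k.$$

For a step other than the last, $\|c^i\|_{H_i}^*\le r/8\le\delta_i/3$, so $(\Delta w^i)^\top d^i\ge\frac23\delta_i^2$. For the last step $p$, (10) gives

$$(\Delta w^p)^\top d^p\ge\delta_p^2-\tfrac19\delta_p\delta_{p-1}\ge\tfrac{17}{18}\delta_p^2-\tfrac1{18}\delta_{p-1}^2.$$

If $p$ is the only step, then $\alpha_p=1$ and the negative term is $-\lambda_k$. Otherwise step $p-1$ used at most half of the remaining $\beta$, so $\alpha_p\ge\alpha_{p-1}$. The negative term is then absorbed by the term of step $p-1$, since $\frac23-\frac1{18}\ge\frac12$. In both cases,

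$$S_k\ge\frac12\sum_i\frac{\delta_i^2}{\alpha_i}+\frac49\delta_p^2-\lambda_k.$$

Finally, $\sum_i\delta_i^2/\alpha_i\ge\ell_k^2$ and $\frac49\delta_p^2\ge2\lambda_{k+1}$. □

Our first scaling rule evaluates the barrier only after the path has advanced by a fixed length. It removes the error in $w$ gradually, so as to respect (10).

**Rule A** Divide the run into *epochs*. An epoch ends as soon as its length reaches $r$. At the start of an epoch, set

$$\hat x=x,\qquad H=\nabla^2B(\hat x),\qquad e=\nabla B(\hat x)-w.$$

At each step of the epoch, take $H_i=H$ and $c^i=\pi e$, where $\pi$ is the largest number in $[0,1]$ for which (10) holds. Then replace $e$ by $e-c^i$.

**Lemma 4** *Rule A is valid. A run of length $\ell$ has at most $1+\ell/r$ epochs.*

*Proof* The count and (10) are immediate. We show by induction that, at the start of each epoch,

$$\|e\|_H^*\le(\delta'+r)/9, \tag{13}$$

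where $\delta'$ is the length of the preceding step. In the first epoch $e=0$.

Suppose (13) holds at the start of an epoch. During that epoch, $\|x-\hat x\|_H\le r+9r/8\le3r$, so $x\in\Lambda^\circ$ by (4). By (9), the current $e$ satisfies

$$\nabla B(x)-w=e+\big[\nabla B(x)-\nabla B(\hat x)-H(x-\hat x)\big].$$

Integrating (4) along the segment from $\hat x$ to $x$ bounds the bracket, in the norm $\|\cdot\|_H^*$, by $(3r)^2/(1-3r)\le r/100$. Using (4) again,

$$\|\nabla B(x)-w\|^*_{\nabla^2B(x)}\le1.01\big(\|e\|_H^*+r/100\big).$$

The right side is at most $r$, so $w$ is admissible by Lemma 1(a).

Let $\delta''$ be the length of the step that ends the epoch. The right sides of (10), summed over the epoch, amount to at least $(\delta'+r-\delta'')/9$. Thus $\|e\|_H^*\le\delta''/9$ at the end of the epoch. Since $1.01(\delta''/9+r/100)\le(\delta''+r)/9$, the next epoch also satisfies (13). □

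Each epoch needs one evaluation of $\nabla B$ and $\nabla^2B$, and one set of factorizations. In the polyhedral case only $ADA^\top$ has to be factored, and $D$ is diagonal. A step applies the factored operator $P(H)$ twice.

## 4 Global convergence and complexity

The method consists of stages. A *stage* takes a point $x\in\Lambda^\circ$, a center $a\in\Lambda$, a radius $\varrho>0$ and an accuracy $\eta>0$. It sets

$$N=\Big\lceil12\max\big\{1,\varrho\sqrt{L/\eta}\big\}\Big\rceil,\quad\theta=\frac6N,\quad\phi=\frac{\eta}{4\varrho^2},\quad\mu=\frac{\eta}{16\nu},\quad\tau=\frac{\phi}{\theta\mu}. \tag{14}$$

Thus $\theta\le\frac12$ and $L\theta^2\le\phi$. The stage is a single run, starting from $x^0=x$, $w^0=\nabla B(x)$ and $z^0=a$. For $k=0,\dots,N-1$, it computes

$$\begin{aligned}
&\tilde z^k=(1-\theta)z^k+\theta a,\qquad y^k=(1-\theta)x^k+\theta\tilde z^k,\\
&v^k=\tau(y^k-x^k)-\theta w^k-(\theta/\mu)\nabla f(y^k),\\
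&(x^{k+1},w^{k+1})=\text{the result of the move from }(x^k,w^k)\text{ with target }v^k,\\
&z^{k+1}=x^k+(x^{k+1}-x^k)/\theta.
\end{aligned} \tag{15}$$

Its output is $x^+=x^N$. The points $y^k$ and $z^k$ satisfy the equality constraints but may lie outside $\mathcal C$. Put

$$\psi_{a,\varrho}(u)=1+\|u-a\|^2/\varrho^2.$$

**Lemma 5** *Suppose the scaling rule is valid, $\operatorname{dist}(a,\Lambda^*)\le\varrho$, and*

$$f(x)-f^*\le\eta,\qquad\|x-a\|\le3\varrho,\qquad\Gamma(x,\nabla B(x);u)\le88\nu\,\psi_{a,\varrho}(u)\quad\forall u\in\Lambda^*. \tag{16}$$

*Then the stage has length at most $76\sqrt\nu$, and*

$$f(x^+)-f^*\le\frac\eta2,\qquad\|x^+-a\|\le3\varrho,\qquad\Gamma(x^+,\nabla B(x^+);u)\le8\nu\,\psi_{a,\varrho}(u)\quad\forall u\in\Lambda^*. \tag{17}$$

*Proof* Fix $u\in\Lambda^*$, and write $\psi=\psi_{a,\varrho}(u)$ and $\Gamma_k=\Gamma(x^k,w^k;u)$. Define

$$E_k=f(x^k)-f^*+\mu\Gamma_k+\frac\phi2\|z^k-u\|^2+\frac\mu\theta\lambda_k,\qquad\bar E=2\nu\mu+\frac\phi2\|a-u\|^2=\frac{\eta\psi}8.$$

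By validity, $f(x^k)-f^*$ and the other three terms of $E_k$ are nonnegative.

Since $x^{k+1}-y^k=\theta(z^{k+1}-\tilde z^k)$, multiplying (11) by $\mu$ gives

$$\theta\nabla f(y^k)+\phi(z^{k+1}-\tilde z^k)+\mu\big(w^{k+1}-(1-\theta)w^k\big)\equiv0. \tag{18}$$

Smoothness, convexity and $x^{k+1}=(1-\theta)x^k+\theta z^{k+1}$ yield

$$\begin{aligned}
f(x^{k+1})&\le f(y^k)+\nabla f(y^k)^\top(x^{k+1}-y^k)+\frac{L\theta^2}2\|z^{k+1}-\tilde z^k\|^2\\
&\le(1-\theta)f(x^k)+\theta f^*+\theta\nabla f(y^k)^\top(z^{k+1}-u)+\frac\phi2\|z^{k+1}-\tilde z^k\|^2.
\end{aligned}$$

We substitute (18), using $A(z^{k+1}-u)=0$, and obtain

$$\begin{aligned}
f(x^{k+1})-f^*+\frac\phi2\|z^{k+1}-u\|^2\le{}&(1-\theta)\big(f(x^k)-f^*\big)+\frac\phi2\|\tilde z^k-u\|^2\\
&-\mu\big(w^{k+1}-(1-\theta)w^k\big)^\top(z^{k+1}-u).
\end{aligned}$$

With $d=x^{k+1}-x^k$, we have both $z^{k+1}=x^{k+1}+\frac{1-\theta}\theta d$ and $z^{k+1}=x^k+\frac1\theta d$. Pair the first expression with $w^{k+1}$ and the second with $w^k$. This gives

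$$\big(w^{k+1}-(1-\theta)w^k\big)^\top(z^{k+1}-u)=\Gamma_{k+1}-(1-\theta)\Gamma_k-2\theta\nu+\frac{1-\theta}\theta S_k. \tag{19}$$

Also $\|\tilde z^k-u\|^2\le(1-\theta)\|z^k-u\|^2+\theta\|a-u\|^2$. Combining these relations with (12) and $\theta\le\frac12$, we get

$$E_{k+1}+\frac\mu{4\theta}\ell_k^2\le(1-\theta)E_k+\theta\bar E. \tag{20}$$

By (16), $E_0\le\eta+\frac{88}{16}\eta\psi+\frac18\eta\psi\le53\bar E$. Hence (20) implies

$$E_k\le\big(1+52(1-\theta)^k\big)\bar E.$$

Since $(1-\theta)^N\le\exp(-6)<1/400$, we have $E_N\le2\bar E$. Thus $\Gamma_N\le4\nu\psi$, and (7) gives the third inequality in (17).

Now let $u$ be the point of $\Lambda^*$ nearest to $a$. Then $\psi\le2$ and $\bar E\le\eta/4$, so $E_N\le\eta/2$. This gives the first inequality in (17). Moreover,

$$\|x^0-u\|\le4\varrho,\qquad\|z^k-u\|^2\le2E_k/\phi\le2\varrho^2\big(1+52(1-\theta)^k\big).$$

The point $x^N=(1-\theta)^Nx^0+\sum_{k=1}^N\theta(1-\theta)^{N-k}z^k$ is a convex combination, and $N\theta=6$. Therefore

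$$\|x^N-u\|^2\le\frac{16\varrho^2}{400}+2\varrho^2\Big(1+\frac{52\cdot6}{400}\Big)\le4\varrho^2,$$

which gives the second inequality in (17).

Finally, sum (20) over $k$ and use $E_k\ge0$:

$$\frac\mu{4\theta}\sum_k\ell_k^2\le E_0+6\bar E\le15\eta.$$

Thus $\sum_k\ell_k^2\le960\,\theta\nu$, and $\big(\sum_k\ell_k\big)^2\le960N\theta\nu=5760\nu<76^2\nu$. □

**The method** has two parts. In both, every stage has center $a=x^{\rm in}$ and starts from the output of the previous stage. The first stage starts from $x^{\rm in}$.

1. *Centering.* Let $s_0$ be the least nonnegative integer with $2^{-s_0}R\|\nabla B(x^{\rm in})\|\le\nu$. Run stages with radii $2^{-s_0}R,\dots,R/2,R$ for the zero objective, taking $L=0$ and $\eta=1$.
2. *Optimization.* Put $\eta=4R(\|\nabla f(x^{\rm in})\|+3LR)$. While $\eta>\epsilon$, run a stage for $f$ with radius $R$ and accuracy $\eta$, and then halve $\eta$.

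**Theorem 1** *Under the assumptions of Sect. 1, let $\epsilon>0$ and let $G$ and $M$ be given by (3). Run the method with a valid scaling rule.*

(a) *The output $x$ lies in $\Lambda^\circ$ and satisfies $f(x)-f^*\le\epsilon$.*

(b) *There are $O(M)$ stages, each of length at most $76\sqrt\nu$. The numbers of moves and of evaluations of $\nabla f$ are $O(G+M)$, and the number of steps is $O(G+\sqrt\nu M)$.*

(c) *With Rule A, the total number of evaluations of $\nabla B$ and $\nabla^2B$ and of matrix factorizations is $O(\sqrt\nu M)$.*

*All implied constants are absolute.*

*Proof* For the zero objective the solution set is $\Lambda$, which contains $a$. At the first radius $\varrho=2^{-s_0}R$, every $u\in\Lambda$ satisfies

$$\Gamma(x^{\rm in},\nabla B(x^{\rm in});u)\le2\nu+\nu\|u-a\|/\varrho\le3\nu\,\psi_{a,\varrho}(u).$$

So (16) holds. Since $\psi_{a,\varrho}\le4\psi_{a,2\varrho}$, conclusion (17) at one radius implies (16) at the next. Lemma 5 therefore applies to every centering stage.

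The point $x$ obtained by centering satisfies the last two inequalities of (17) with $\varrho=R$, for all $u\in\Lambda$. In particular,

$$f(x)-f^*\le\|\nabla f(x)\|\operatorname{dist}(x,\Lambda^*)\le4R\big(\|\nabla f(x^{\rm in})\|+3LR\big).$$

Thus (16) holds for the first optimization stage and, by Lemma 5, for all later ones. This proves (a) and the length bound.

The number of stages is $O(M)$ by construction. A centering stage has 12 moves. An optimization stage has at most $13+12R\sqrt{L/\eta}$ moves, with one gradient each. The values of $\eta$ decrease geometrically and exceed $\epsilon$, so the total is $O(G+M)$. Lemma 3(a) completes (b), and Lemma 4 gives (c). □

The order of the total length cannot be improved. Take $f(x)=1-x_1$ on the unit simplex, start at the barycenter, and let $\epsilon\le n^{-2}$. Every $\epsilon$-optimal point has $x_j\le\epsilon$ for $j>1$. Its distance from the start in the metric of the logarithmic barrier is therefore at least $\frac12\sqrt{n-1}\,\ln(1/\epsilon)$.

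## 5 Arithmetic complexity in the polyhedral case

We now restrict attention to the polyhedral case. A stage may have order $\sqrt n$ steps even when it has few moves. One dense matrix–vector product per step would then already cost $n^{2.5}$. To do better, we need a valid rule under which both $H_i$ and $c^i$ are cheap to update.

The rule below keeps a reference point $\hat x>0$ and takes

$$H_i=\hat X^{-2},\qquad c^i=\hat X^{-1}p^i.$$

Put $\xi^i=\hat X^{-1}d^i$. Then $\delta_i=\|\xi^i\|$ and $\|c^i\|_{H_i}^*=\|p^i\|$. The error $q=Xw+\mathbf 1$ is split as

$$q=q^{\rm old}+q^{\rm new}+q^{\rm hot}.$$

Errors in coordinates that move a lot are corrected at the next step. The remaining errors are collected and corrected later, along one fixed direction.

**Rule B** Fix $K\ge1$ and put $J=\lceil\log_2n\rceil$. At the start of a run, set $\hat x=x$ and $q^{\rm old}=q^{\rm new}=q^{\rm hot}=0$. Divide the run into *blocks* $t=1,2,\dots$. A block ends as soon as its length reaches $K$. Index $j$ is *hot* at step $i$ if the sum of $|\xi_j^{i'}|$ over the earlier steps $i'$ of the same block exceeds $r/4$.

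*Before step $i$*, reset $\hat x_j\leftarrow x_j$ for every hot $j$. Let $\pi_i$ be the largest number in $[0,1]$ with $\pi_i\|q^{\rm old}\|\le\delta_{i-1}/18$, and take

$$p^i=-\pi_iq^{\rm old}-q^{\rm hot}.$$

*After step $i$*, write the change in $q$ as $p^i+\zeta$. Multiply $q^{\rm old}$ by $1-\pi_i$. Replace $q^{\rm hot}$ by the part of $\zeta$ supported on the indices that were hot at step $i$, and add the rest of $\zeta$ to $q^{\rm new}$.

*At the end of block $t$*, add $q^{\rm new}$ to $q^{\rm old}$ and set $q^{\rm new}=0$. Let $x^{(t)}$ be the current point, with $x^{(0)}$ the start of the run. Reset $\hat x_j\leftarrow x_j$ in each of the following cases:

- $j$ was hot at some step of the block;
- $|\ln x_j^{(t)}-\ln x_j^{(t-2^h)}|>r/(4J)$ for some $h\ge0$ such that $2^h$ divides $t$;
- $2^J$ divides $t$.

These updates preserve the splitting of $q$.

**Lemma 6** *Rule B is valid. Each block has $O(K^2)$ hot indices. If $2^h$ is the largest power of two dividing $t$, then $O(4^hK^2J^2)$ indices are reset during or at the end of block $t$.*

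*Proof* We prove by induction that the following hold when step $i$ is taken.

(i) $x>0$ and $|\ln(x_j/\hat x_j)|\le r$ for all $j$.

(ii) Each of $q^{\rm old}$, $q^{\rm new}$, $q^{\rm hot}$ has $\infty$-norm at most $r$, and $\|q^{\rm hot}\|\le7r\delta_{i-1}$.

(iii) At the start of the current block, $\|q^{\rm old}\|\le K/20$.

They hold at the first step. Suppose they hold through step $i$. Then $\|p^i\|\le(\frac1{18}+7r)\delta_{i-1}$, so (10) holds. Consequently $\|\xi^i\|\le9r/8$ and $\|p^i\|\le r/8$. Put $\chi_j=x_j/\hat x_j$. The step replaces $x_j$ by $\hat x_j(\chi_j+\xi_j^i)>0$, and it changes $\ln x_j$ by at most $2|\xi^i_j|$.

The step also replaces $\hat x_jw_j=(q_j-1)/\chi_j$ by $(q_j-1)/\chi_j+\xi_j^i+p_j^i$. Multiplying out gives

$$\zeta_j=\xi_j^i\Big(\chi_j-\frac1{\chi_j}+\frac{q_j}{\chi_j}+\xi_j^i+p_j^i\Big)+(\chi_j-1)p_j^i. \tag{21}$$

An index that was hot at step $i-1$ has been reset before step $i$, whether or not a block ended in between. Hence $\chi_j=1$ on the support of $q^{\rm hot}$. By (i), (ii) and (21),

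$$|\zeta_j|\le7r|\xi_j^i|+2r\pi_i|q_j^{\rm old}|, \tag{22}$$

and the last term can be omitted if $j$ is hot. In particular, the updated $q^{\rm hot}$ has norm at most $7r\delta_i\le r$.

Within a block, the sum of $|\xi_j^i|$ over the steps at which $j$ is not hot is at most $r/4+9r/8\le2r$. The sum of $\pi_i|q_j^{\rm old}|$ is at most the value of $|q_j^{\rm old}|$ at the start of the block. The block has length at most $2K$. Summing (22) therefore gives

$$\|q^{\rm new}\|_\infty\le14r^2+2r^2\le r,\qquad\|q^{\rm new}\|\le14rK+\frac{2rK}{20}\le\frac K{20}.$$

Over a completed block, the numbers $\delta_{i-1}/18$ sum to at least $(K-9r/8)/18\ge K/20$. By (iii), $q^{\rm old}$ has thus been reduced to zero when $q^{\rm new}$ is added to it. This proves (ii) and (iii) for the next step.

For (i), consider the moment just after the resets at the end of block $t$. The last reset of index $j$ took place at the end of some block $t'\le t$, where $t'=0$ denotes the start of the run, and $t-t'<2^J$. The interval $(t',t]$ splits into at most $2J$ intervals $(t''-2^h,t'']$ with $2^h$ dividing $t''$. Index $j$ was not reset at any such $t''$, so $\ln x_j$ changes by at most $r/(4J)$ across each interval. Hence $|\ln(x_j/\hat x_j)|\le r/2$ at the start of every block. An index that is not hot has moved by at most a further $r/2$ in logarithm, and a hot index has $\hat x_j=x_j$. This proves (i).

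By (ii), $\|q\|_\infty\le3r$, so $w$ is admissible by Lemma 1(b). Thus the rule is valid.

The vector with entries $\sum_i|\xi_j^i|$, summed over one block, has norm at most $2K$. Hence at most $(8K/r)^2$ indices become hot. Likewise, for $h'\le h$,

$$\|\ln x^{(t)}-\ln x^{(t-2^{h'})}\|\le4K\cdot2^{h'},$$

so the test at level $h'$ selects $O(4^{h'}K^2J^2)$ indices. Sum over $h'\le h$. If $2^J$ divides $t$, the asserted bound holds because $4^h\ge n$. □

Let $\omega(\kappa)$ be the exponent of multiplying an $n\times n^\kappa$ matrix by an $n^\kappa\times n$ matrix. This function is continuous, nondecreasing and convex [16]. It satisfies $\omega=\omega(1)<2.373$ [12] and $\kappa_0=\max\{\kappa\mid\omega(\kappa)=2\}>0.31$ [13]. A nonsingular $g\times g$ matrix can be inverted in $g^{\omega+o(1)}$ operations. Put

$$\bar\omega=\max\Big\{\omega,\ \frac{5-\kappa_0}2,\ \frac{13}6\Big\}<2.38.$$

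This is the exponent obtained for linear programming in [4, 5].

**Lemma 7** *Take $K=n^{\min\{\kappa_0/2,\,1/3\}}$. Under Rule B, a run of $N$ moves with length at most $76\sqrt n$ can be carried out in $O(n^2N)+n^{\bar\omega+o(1)}$ operations.*

*Proof* The run has $N+O(\sqrt n)$ steps and $O(\sqrt n/K)$ blocks. We store explicitly the matrix $P=P(H)$, where $H=\hat X^{-2}$ is taken at the start of the current block. Computing it at the start of the run costs $n^{\omega+o(1)}$.

If the columns of $Z$ form a basis of the null space of $A$, then Lemma 2 shows that $P=Z(Z^\top(\tau I+H)Z)^{-1}Z^\top$. Suppose $H'=H+U\Delta U^\top\succ0$, where $U$ consists of $g$ columns of the identity and $\Delta$ is diagonal. The Woodbury identity gives

$$P(H')=P-PU\big(I+\Delta U^\top PU\big)^{-1}\Delta U^\top P. \tag{23}$$

The inverse exists because $Z^\top(\tau I+H')Z$ is nonsingular.

*Steps.* Within a block, $H_i$ differs from $H$ in $O(K^2)$ diagonal entries. Let $\bar c$ be the value of $\hat X^{-1}q^{\rm old}$ at the start of the block. Each $c^i$ is a known multiple of $\bar c$ plus a vector with $O(K^2)$ nonzero entries. We compute $P\bar c$ and $Pv$ whenever a block or a move begins, at a total cost of $O(n^2N+n^{5/2}/K)$.

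Given these products, $Pc^i$ costs $O(nK^2)$. By (23), so do $P_iv$ and $P_ic^i$, apart from one inversion of order $O(K^2)$. That inversion costs $O(K^5)=O(nK^2)$, since $\omega<\frac52$ and $K^3\le n$. The rest of a step costs $O(n)$. All steps together therefore cost

$$O\big(n^2N+n^{5/2}/K+n^{3/2}K^2\big).$$

*Ends of blocks.* The reset tests cost $O(n\log n)$ per block. If at most $g$ indices have been reset, where $K^2\le g\le n$, then updating the stored matrix by (23) costs $n^{\omega(\kappa)+o(1)}$ with $\kappa=\log_ng$. The convex function $\omega(\kappa)-\kappa/2$ attains its maximum over $[\log_nK^2,1]$ at an endpoint, and $\omega(\log_nK^2)=2$. The update therefore costs at most

$$n^{o(1)}\sqrt g\,\big(n^2/K+n^{\omega-1/2}\big). \tag{24}$$

For each $h$, there are $O(\sqrt n/(2^hK))$ block numbers $t$ for which $2^h$ is the largest power of two dividing $t$. For these blocks, Lemma 6 lets us take $\sqrt g=O(2^hKJ)$. Only $O(\log n)$ values of $h$ occur. Summing (24) gives $n^{o(1)}(n^{5/2}/K+n^\omega)$.

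By the choice of $K$, each of $n^{5/2}/K$, $n^{3/2}K^2$ and $n^\omega$ is at most $n^{\bar\omega}$. □

**Theorem 2** *Consider the polyhedral case under the assumptions of Sect. 1, and let $G$ and $M$ be given by (3). The method with Rule B, and with $K$ as in Lemma 7, deterministically finds $x>0$ with $Ax=b$ and $f(x)-f^*\le\epsilon$. It uses $O(G+M)$ evaluations of $\nabla f$ and*

$$O(n^2G)+n^{\bar\omega+o(1)}M$$

*further operations in exact real arithmetic. In particular, $O(n^2G+n^{2.38}M)$ operations suffice.*

*Proof* Rule B is valid by Lemma 6, so Theorem 1(a) and (b) apply. Apply Lemma 7 to each stage. The remaining work in (15) is $O(n)$ per move. □

For linear $f$ we have $G=0$, and Theorem 2 recovers the exponent of the deterministic method in [4]. For nonlinear $f$, each additional gradient costs $O(n^2)$ operations. When $A$ is dense and $m$ is proportional to $n$, this is the cost of one multiplication by $A$.

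## 6 Linear convergence under quadratic growth

Suppose we know a constant $\sigma>0$ such that

$$f(x)-f^*\ge\frac\sigma2\operatorname{dist}(x,\Lambda^*)^2\quad\text{for all }x\in\Lambda\text{ with }f(x)-f^*\le\frac{\sigma R^2}2. \tag{25}$$

The solution need not be unique. We use the familiar device of restarting. Let $\bar x^0$ be the output of the method of Sect. 4 with $\epsilon=\sigma R^2/2$, for which $G=\sqrt{2L/\sigma}$. For $s=0,1,\dots$, let $\bar x^{s+1}$ be the output of the stage with

$$x=a=\bar x^s,\qquad\varrho_s=2^{-s/2}R,\qquad\eta_s=\sigma\varrho_s^2/2.$$

**Theorem 3** *Assume (25) in addition to the assumptions of Sect. 1, and use a valid scaling rule.*

(a) *The sequence $\{\bar x^s\}$ converges to a point $x^*\in\Lambda^*$, and*

$$f(\bar x^s)-f^*\le2^{-s-1}\sigma R^2,\qquad\|\bar x^s-x^*\|\le11\cdot2^{-s/2}R.$$

(b) *The stage from $\bar x^s$ to $\bar x^{s+1}$ uses $O(1+\sqrt{L/\sigma})$ gradients and $O(\sqrt{L/\sigma}+\sqrt\nu)$ steps. With Rule A, it uses $O(\sqrt\nu)$ barrier evaluations and factorizations. In the polyhedral case, with Rule B as in Lemma 7, it uses $O(n^2\sqrt{L/\sigma})+n^{\bar\omega+o(1)}$ operations besides the gradients.*

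*Proof* If $\|x-a\|\le3\varrho$ and $t=\|u-x\|/\varrho$, then

$$\psi_{a,\varrho}(u)\le1+(3+t)^2\le11(1+t^2)\le11\,\psi_{x,\varrho'}(u)\qquad\text{for }0<\varrho'\le\varrho.$$

Hence the last two inequalities in (17) imply the last two in (16) when the center is moved to the output and the radius is not increased. By the proof of Theorem 1, this applies to $\bar x^0$ with radius $R$. Furthermore, $f(\bar x^s)-f^*\le\eta_s$ and (25) give $\operatorname{dist}(\bar x^s,\Lambda^*)\le\varrho_s$.

By induction, Lemma 5 applies to every stage. It gives $f(\bar x^s)-f^*\le\eta_s$ and $\|\bar x^{s+1}-\bar x^s\|\le3\varrho_s$. Summing the latter inequalities proves (a), since $3/(1-2^{-1/2})<11$ and $\Lambda$ is closed. Each stage has $N=\lceil12\max\{1,\sqrt{2L/\sigma}\}\rceil$ moves, so (b) follows from Lemmas 3, 4 and 7. □

**Corollary 1** *In the polyhedral case, let $f$ be quadratic with Hessian $Q\succeq0$. Under the assumptions of Sect. 1, (25) holds for all sufficiently small $\sigma>0$. For any such $\sigma$, the conclusions of Theorem 3 hold, and the method accesses $Q$ only through matrix–vector products.*

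*Proof* Fix $u\in\Lambda^*$. For $x\in\Lambda$, the gap $\Delta=f(x)-f^*$ is the sum of the nonnegative terms $\nabla f(u)^\top(x-u)$ and $\frac12(x-u)^\top Q(x-u)$. Therefore

$$\Lambda^*=\{x\in\Lambda\mid\nabla f(u)^\top(x-u)=0,\ Q(x-u)=0\},$$

and $\|Q(x-u)\|^2\le2\|Q\|\Delta$. Hoffman's bound [9] gives $\operatorname{dist}(x,\Lambda^*)\le C(\Delta+\sqrt\Delta)$ for some constant $C>0$. Thus (25) holds whenever $\sigma\le\min\{2/R^2,\,1/(2C^2)\}$. □

For convex quadratic programs, then, gradients and systems with the matrix $ADA^\top$, $D$ diagonal, suffice for global linear convergence. This holds even when strict complementarity fails, where [20, Theorem 2(b)] excludes linear convergence of (2) for $\frac12\le\gamma<1$, assuming bounded stepsizes and primal nondegeneracy.

Our constants were chosen to keep the proofs short, and we have not tested the method numerically. We make no claim about bit complexity or about nonconvex $f$.
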